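# Freezing the Normal Displacement: A Short Proof of MAP Equivalence for Score-Guided Proximal Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Bansal and Scott (2026) describes the fixed points of Score-Guided Proximal Projection (SGPP). They lie within $O(t^2)$ of the data manifold, balance prior against fidelity along it, and approach the manifold-constrained MAP estimator. The original argument rests on an expansion of the score throughout a tube around the manifold. We give a short proof that needs no such expansion. A comparison of two Gaussian integrals bounds the normal displacement. We then freeze that displacement and restrict the objective to the translated manifold, where it is $C^1$-close to the negative log-posterior. This one estimate gives both stationarity and the MAP limit. Read literally, the original statement is false in three respects: the tangential balance has an error of order $t^2$, not every fixed point approaches the MAP, and the normal displacement can vanish. We prove the whole theorem with these corrections and show by examples that each is necessary.

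## 1 Introduction

SGPP (Bansal and Scott, 2026) edits or restores a reference image by gradient descent on the sum of a quadratic fidelity term and the negative log-density of a Rectified Flow. Theorem 3.5 of that paper identifies the equilibria of this descent. The difficulty is one of scale: the normal part of the score has order $t^{-2}$, while the information about the prior has order one. Existing work offers two ways to separate them.

**Truncating the Score:** Bansal and Scott approximate the denoising posterior by a Gaussian in exponential coordinates, expand its covariance in the shape operator, and obtain a three-term formula for the score. They solve the fixed-point equation after discarding the remainder. For the MAP claim they verify the first-order condition.

**Expanding with a Remainder:** One can instead import a Laplace expansion valid throughout a tube, such as that of Li and Yao (2026) for uniform densities or Sakamoto and Sakamoto (2026). The work then lies in the proof of that expansion, whose Gaussian approximation varies with the curvature and the normal displacement.

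We reverse the order of the argument, locating the fixed point first and estimating the objective only where it is needed.

- **Normal Bound by Comparison:** Inside the tube, the posterior weight lies between two isotropic Gaussians. This alone places every fixed point in the tube within $O(t^2)$ of the manifold.
- **One Estimate for Stationarity and MAP:** A fixed point $\pi^*+n^*$ lies on the translate $\mathcal M_t+n^*$. Being stationary and being minimal both survive restriction to this translate, where the objective is the negative log-posterior up to a constant and $O(t^2)$.

The proof uses no exponential map, shape operator, derivative of the projection, or contraction estimate. Mean curvature enters only to identify the forcing term.

## 2 Preliminaries and Notation

**Rectified Flow.** Let $p_t$ be the density of $X_t=(1-t)X_0+tZ$, where $Z\sim\mathcal N(0,I_D)$ is independent of $X_0$. The law of $X_0$ has a smooth positive density $p$ on a smooth compact submanifold $\mathcal M=\mathcal M_0\subset\mathbb R^D$ without boundary, of dimension $1\le d<D$. This makes explicit the regularity used in the original Taylor expansions. The variable $(1-t)X_0$ has density $p_{\mathcal M_t}$ on $\mathcal M_t=(1-t)\mathcal M$.

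**Manifold Geometry.** We write $P_T$ and $P_N$ for the tangent and normal projections at the point under discussion, and $\nabla_T$ for the intrinsic gradient. The second fundamental form of $\mathcal M$ is $\Pi$, and $H=\operatorname{tr}\Pi$. The mean curvature vector of $\mathcal M_t$ is $H_t$.

The reach $R>0$ is the largest number such that every point at distance less than $R$ from $\mathcal M$ has a unique nearest point on it. Beyond basic calculus on manifolds, we quote only the following inequality (Federer, 1959, Theorem 4.18):
$$
\|P_N(y)(w-y)\|\le \frac{\|w-y\|^2}{2R}\qquad(y,w\in\mathcal M). \tag{1}
$$

**Gaussian Smoothing.** For $\sigma>0$ and $z\in\mathbb R^D$, put
$$
G_\sigma(z)=(2\pi\sigma^2)^{-d/2}\int_{\mathcal M}e^{-\|w-z\|^2/2\sigma^2}p(w)\,dw, \tag{2}
$$
where $dw$ is the volume measure. Let $\mathbb E_z$ denote expectation for a random point $Y\in\mathcal M$ whose density is proportional to the integrand. Differentiating (2) gives Tweedie's formula
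$$
\nabla\log G_\sigma(z)=(\mathbb E_zY-z)/\sigma^2. \tag{3}
$$

## 3 Geometric Framework: Freezing the Normal Displacement

### 3.1 The Proximal Objective

Fix a reference $r=x_{\rm ref}\in\mathbb R^D$ and a number $\sigma_p>0$. Set $\sigma_p^2(t)=(1-t)^2\sigma_p^2+t^2$. With the exact score, an SGPP step of size $\eta>0$ is $x\mapsto x-\eta\nabla J_t(x)$, where
$$
J_t(x)=\frac{\|x-(1-t)r\|^2}{2\sigma_p^2(t)}-\log p_t(x). \tag{4}
$$
Its fixed points are the critical points of $J_t$. The manifold-constrained MAP estimators are the maximizers of
$$
\Phi(w)=\log p(w)-\frac{\|w-r\|^2}{2\sigma_p^2},\qquad w\in\mathcal M .
$$

For a fixed point $x^*$, let $\pi^*$ be any nearest point of $\mathcal M_t$ and let $n^*=x^*-\pi^*$. We remove the dilation by writing
$$
(x^*,\pi^*,n^*)=(1-t)(z,y,n),\qquad \sigma=\frac t{1-t},\qquad s^2=\sigma_p^2+\sigma^2 .
$$
Up to an additive constant, $J_t((1-t)z)$ equals
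$$
L(z)=\frac{\|z-r\|^2}{2s^2}-\log G_\sigma(z). \tag{5}
$$
By (3), the fixed-point equation is
$$
\frac{\mathbb E_zY-z}{\sigma^2}=\frac{z-r}{s^2}. \tag{6}
$$

**Assumption 3.1 (Tube).** For a fixed $\tau\in(0,R)$, the point $x^*$ lies within distance $\tau$ of $\mathcal M_t$ or of $\mathcal M_0$.

Bansal and Scott use both tubes, so we allow either. They require unique projection onto $\mathcal M_t$ within distance $\tau$, which already forces $\tau\le(1-t)R<R$. We need no separate curvature bound.

Our one auxiliary result says that the classical approximation $G_\sigma\approx p$ tolerates a translation of size $\sigma^2$.

**Proposition 3.2 (Translated Kernel Estimate).** *Fix $K\ge0$. As $\sigma\to0$, uniformly over constant vectors $n\in\mathbb R^D$ with $\|n\|\le K\sigma^2$:*

*(a) $G_\sigma(\,\cdot+n)=p+O(\sigma^2)$ in $C^1(\mathcal M)$;*

*(b) $\sigma^{-2}P_N(y)\,\mathbb E_{y+n}[Y-y]=\tfrac12H(y)+O(\sigma^2)$, uniformly in $y\in\mathcal M$.*

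Part (a) drives the argument, and part (b) is used only for formula (8) below.

**Theorem 3.3 (Fixed Points and the MAP Limit).** *There is a constant $C$, depending only on $\mathcal M,p,r,\sigma_p,\tau$, for which the following hold. Parts 1 and 2 apply to every $t\in(0,1)$ and every fixed point satisfying Assumption 3.1.*

1. ***Normal Equilibrium.*** *We have*
$$
n^*=\frac{t^2\sigma_p^2(t)}{t^2+\sigma_p^2(t)}\,F,\qquad C_N(t):=\|F\|\le C. \tag{7}
$$
*In particular, $\|n^*\|\le Ct^2$. The forcing term is*
$$
F=\frac12H_t(\pi^*)-\frac{P_N(\pi^*-(1-t)r)}{\sigma_p^2(t)}+\mathcal E_N,\qquad \|\mathcal E_N\|\le\frac{Ct^2}{1-t}. \tag{8}
$$

2. ***Tangential Equilibrium.*** *We have*
$$
\nabla_T\log p_{\mathcal M_t}(\pi^*)=\frac{P_T(\pi^*-(1-t)r)}{\sigma_p^2(t)}+\mathcal E_T,\qquad \|\mathcal E_T\|\le\frac{Ct^2}{1-t}. \tag{9}
$$
*Every limit point of $\pi^*$ as $t\to0$ is a critical point of $\Phi$.*

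3. ***MAP Equivalence.*** *For every $t\in(0,1)$, the objective $J_t$ has a global minimizer. For small $t$, every global minimizer is a fixed point satisfying Assumption 3.1, and*
$$
\Phi\big(\pi^*/(1-t)\big)\ge\max_{\mathcal M}\Phi-Ct^2 .
$$
*For these fixed points, $\operatorname{dist}(\pi^*,\arg\max\Phi)\to0$ as $t\to0$. If the MAP estimator is unique, both $\pi^*$ and $x^*$ converge to it.*

The proofs are in Appendices C and D.

## 4 From the Exact Score to the Truncated Score

The original proof replaces the score at $x^*$ by
$$
-\frac{n^*}{t^2}+\nabla_T\log p_{\mathcal M_t}(\pi^*)+cH_t(\pi^*).
$$
It takes $c=1$, although Proposition 3.2 of that paper has $c=\tfrac12$. Formula (8) confirms the value $\tfrac12$.

If the theorem is read as a statement about this truncated field, its equilibrium equations hold exactly. As Bansal and Scott observe, one equates the field to $(\pi^*+n^*-(1-t)r)/\sigma_p^2(t)$ and applies $P_N$ and $P_T$. This gives the identities in (7)–(9), with $cH_t$ in place of $\tfrac12H_t$ and with $\mathcal E_N=\mathcal E_T=0$. The forcing term stays bounded as $t\to0$ by compactness.

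The tangential identity then says that $y$ is a critical point of $\Phi_t(w)=\log p(w)-\|w-r\|^2/2s^2$. Conversely, for small $t$ each such critical point gives a fixed point, with $n^*$ defined by the normal identity. Since $\Phi_t\to\Phi$ uniformly, the fixed points over maximizers of $\Phi_t$ approach $\arg\max\Phi$. Those over minimizers approach $\arg\min\Phi$. So the MAP claim requires a choice of fixed point under this reading too.

## 5 Connection to the Original Statement

Theorem 3.3 keeps the original setting, range of $t$, normal prefactor and limiting estimator. It departs from the printed Theorem 3.5 in three places, where the printed claim is false for the exact score.

- The original has $\mathcal E_T=0$. On a circle, $\|\mathcal E_T\|/t^2$ can have a positive limit, even for global minimizers (Appendix B.1). The order in (9) is therefore optimal.
- The original speaks of "the" fixed point. There can be several, and even local minimizers of $J_t$ can miss the MAP (Appendix B.2). We prove stationarity for all fixed points in the tube and the MAP limit for global minimizers.
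- The original asserts $n^*\ne0$, which can fail (Appendix B.3). By (7), it holds whenever the explicit part of (8) is larger in norm than the bound on $\mathcal E_N$.

Like the original theorem, ours concerns fixed points and does not assert convergence of the iterates.

## A Related Works

**SGPP.** The objective and the equilibrium equations are due to Bansal and Scott (2026). We also follow them in using Tweedie's formula, the rescaling $\sigma=t/(1-t)$, and the normal projection of the fixed-point equation. We know of no other proof of their theorem. Our contribution is the reduction to a translated manifold, together with the corrections and examples.

**Kernel Asymptotics.** Proposition 3.2 is a variant of the standard kernel expansions of Coifman and Lafon (2006) and Belkin and Niyogi (2008), and uses the same localization and rescaling. Treating the rescaled integral as a smooth function of $\sigma$ and using parity is a familiar heat-kernel device; see Grieser (2004). Brosse and Dalalyan (2026) obtain much more general expansions in an $O(\sigma)$ layer, allowing boundaries and corners.

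**Scores Near a Manifold.** Liu et al. (2025), Li et al. (2025), Li and Yao (2026), and Sakamoto and Sakamoto (2026) expand the score or the log-density at small noise. The work closest to our normal estimate is Qiao and Yao (2026). They bound rescaled posterior moments and show that the log-density ridge is displaced by $\tfrac12\sigma^2H$ to leading order. We do not claim the moment bound, the quadratic growth implied by (1), or the curvature bias as new.

**Optimization with Denoisers.** Renaud et al. (2024) study small-noise limits of critical points when the prior has an ambient density. Kharitenko et al. (2025) prove approximate feasibility and stationarity on a data manifold for algorithms that use the denoiser's Jacobian, by means of uniform Laplace estimates.

## B Examples

We use the rescaled variables of Section 3. The proofs in Appendices C and D do not depend on these examples.

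### B.1 The Tangential Error Has Order $t^2$

Let $\mathcal M$ be the unit circle in $\mathbb R^2$, with $p(w)\propto e^{w_2}$, $r=e_1$ and $\sigma_p=1$. Then $\Phi(w)=w_1+w_2+\text{const}$. By Theorem 3.3, global minimizers $z$ of $L$ tend to $(e_1+e_2)/\sqrt2$.

The density of $Y$ is proportional to $\exp\langle w,z/\sigma^2+e_2\rangle$. By reflection symmetry, $\mathbb E_zY$ is parallel to $z+\sigma^2e_2$. By (6), $\mathbb E_zY=z+\sigma^2g$ with $g=(z-e_1)/s^2$. Therefore
$$
0=\det(z+\sigma^2g,\;z+\sigma^2e_2)=\sigma^2\det(z,e_2-g)+\sigma^4g_1 .
$$
Since $z$ is normal to the circle at $y$,
$$
(1-t)\|\mathcal E_T\|=\|P_T(e_2-g)\|=\frac{|\det(z,e_2-g)|}{\|z\|}=\frac{\sigma^2|g_1|}{\|z\|}.
$$
Hence $\|\mathcal E_T\|/t^2\to1-1/\sqrt2>0$.

### B.2 Fixed Points Can Miss the MAP

Take the uniform density on the unit circle and $r=e_1$. Minimize $L$ on the segment from $-\tfrac32e_1$ to $-\tfrac12e_1$. Inequality (12) below, with $w_0=-e_1$, shows that the minimizer tends to $-e_1$. For small $t$ it is therefore interior to the segment, and reflection symmetry makes it a critical point of $L$. Its projection $-e_1$ is the *minimizer* of $\Phi$.

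Next take the uniform density on two disjoint circles, with $r$ on the first. The unique MAP estimator is $r$. Minimize $L$ over a thin closed annulus around the second circle. By (12), with $w_0$ on that circle, the minimizer approaches the second circle. For small $t$ it is thus a local minimizer of $L$, and it stays away from the MAP.

### B.3 The Normal Displacement Can Vanish

Given any $\mathcal M$, $p$, $t$ and $x\in\mathcal M_t$, define $r$ by $(1-t)r=x-\sigma_p^2(t)\nabla\log p_t(x)$. Then $\nabla J_t(x)=0$, so $x$ is a fixed point with $n^*=0$.

## C Proof of Proposition 3.2

*Proof.* By compactness, we may let $y$ range over a compact part of a coordinate patch. A smooth orthonormal frame there identifies $T_y\mathcal M$ with $\mathbb R^d$. Within a fixed distance of $y$, the manifold is a graph
$$
w=y+u+h(y,u),\qquad u\in T_y\mathcal M,
$$
where $h$ is smooth, is normal at $y$, and equals $\tfrac12\Pi_y(u,u)+O(\|u\|^3)$.

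Insert into the integrals a smooth cutoff $\chi(w-y)$ that equals $1$ near $w=y$ and is supported in this graph. This changes the integrals and their first $y$-derivatives by $O(e^{-c/\sigma^2})$ for some $c>0$. Write $\chi p\,dw=a(y,u)\,du$. Then $a$ is smooth and compactly supported in $u$, and $a(y,0)=p(y)$. Cutting $h$ off outside the support of $a$, we may take it to be defined for all $u$, with bounded derivatives.

Substitute $u=\sigma v$ and $n=\sigma^2\nu$. By Taylor's formula,
$$
h(y,\sigma v)=\sigma^2q,\qquad q=\int_0^1(1-\theta)\,D_u^2h(y,\theta\sigma v)[v,v]\,d\theta .
$$
The cut-off versions of $G_\sigma(y+n)$ and of $G_\sigma(y+n)\,\sigma^{-2}P_N\mathbb E_{y+n}[Y-y]$ are the cases $f=1$ and $f=q$ of
$$
I_f(y,\sigma)=(2\pi)^{-d/2}\int_{\mathbb R^d}f\,e^{-\|v+\sigma(q-\nu)\|^2/2}\,a(y,\sigma v)\,dv .
$$

This formula makes sense for all $|\sigma|\le1$. Since $q\perp v$, we have $\|v+\sigma(q-\nu)\|\ge\|v\|-K$. Each derivative of the integrand in $(y,\sigma)$ is therefore bounded by a polynomial in $\|v\|$ times $e^{-\|v\|^2/4}$. So $I_f$ is smooth, with derivative bounds uniform in $\|\nu\|\le K$.

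The map $(v,\sigma)\mapsto(-v,-\sigma)$ preserves $q$ and the integrand, so $I_f$ is even in $\sigma$. Consequently $I_f(\cdot,\sigma)=I_f(\cdot,0)+O(\sigma^2)$ in $C^1$. At $\sigma=0$ we have $q=\tfrac12\Pi_y(v,v)$, so $I_1=p$ and $I_q=\tfrac12pH$. The first value gives (a), and the quotient gives (b). ∎

## D Proof of Theorem 3.3

*Proof.* Define $F,\mathcal E_N,\mathcal E_T$ by the identities in (7)–(9), and put $m=\sigma^{-2}P_N\mathbb E_z[Y-y]$. Take the normal component of (6), and note that dilation by $1-t$ divides $H$ and $\nabla_T\log p$ by $1-t$. This gives
$$
\begin{aligned}
(1-t)F&=(\sigma^{-2}+s^{-2})\,n=m-s^{-2}P_N(y-r),\\
(1-t)\mathcal E_N&=m-\tfrac12H(y),\\
(1-t)\mathcal E_T&=\nabla_T\log p(y)-s^{-2}P_T(y-r).
\end{aligned}\tag{10}
$$

For $t$ bounded away from $0$, the right sides are bounded by compactness, and the first is $O(\sigma^{-2})=O((1-t)^2)$. Parts 1 and 2 are then immediate, so we may assume that $t$ is small. In that case $\sigma\le2t$ and $s^{-2}=\sigma_p^{-2}+O(\sigma^2)$. Moreover, Assumption 3.1 gives
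$$
\|n\|\le\frac{\tau+t\max_{\mathcal M}\|w\|}{1-t}\le(1-\delta)R
$$
for a fixed $\delta\in(0,1)$.

**1. Normal Equilibrium.** For $w\in\mathcal M$, inequality (1) gives $2|\langle n,w-y\rangle|\le(1-\delta)\|w-y\|^2$. Expanding the square,
$$
\delta\|w-y\|^2\le\|w-z\|^2-\|n\|^2\le2\|w-y\|^2 .
$$
Hence
$$
\mathbb E_z\,e^{\delta\|Y-y\|^2/4\sigma^2}
\le\frac{\int e^{-\delta\|w-y\|^2/4\sigma^2}p\,dw}{\int e^{-\|w-y\|^2/\sigma^2}p\,dw}
=\Big(\frac4\delta\Big)^{d/2}\frac{G_{\sigma\sqrt{2/\delta}}(y)}{G_{\sigma/\sqrt2}(y)}=O(1),
$$
by Proposition 3.2(a) with zero translation. Thus $\mathbb E_z\|Y-y\|^2=O(\sigma^2)$, and (1) gives $m=O(1)$. The first line of (10) now yields $F=O(1)$ and $\|n\|\le K\sigma^2$ for a fixed $K$. Proposition 3.2(b) and the second line yield $\mathcal E_N=O(\sigma^2)$.

**2. Tangential Equilibrium.** Hold the vector $n$ fixed and let $w$ vary over $\mathcal M$. Since $\min p>0$, Proposition 3.2(a) and (5) give
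$$
L(w+n)=-\Phi(w)+O(\sigma^2)\quad\text{in }C^1(\mathcal M). \tag{11}
$$
The left side is stationary at $w=y$, because $\nabla L(z)=0$. So $\nabla_T\Phi(y)=O(\sigma^2)$. By the third line of (10), this proves (9). The claim about limit points follows from continuity of $\nabla_T\Phi$.

**3. MAP Equivalence.** For every $\sigma$, the function $G_\sigma$ is bounded above, so $L$ is coercive and attains its minimum. For small $\sigma$, let $z$ be any point with $L(z)\le L(w_0)$ for some $w_0\in\mathcal M$. Then (2) and Proposition 3.2(a) give
$$
\frac{\operatorname{dist}(z,\mathcal M)^2}{2\sigma^2}+\frac d2\log(2\pi\sigma^2)\le L(z)\le L(w_0)=O(1). \tag{12}
$$
Hence $\operatorname{dist}(z,\mathcal M)\to0$ uniformly over such points. In particular, for small $t$ every global minimizer satisfies Assumption 3.1, and (11) applies to it.

For a global minimizer, $w=y$ minimizes the left side of (11). Therefore $\Phi(y)\ge\max\Phi-O(\sigma^2)$. By compactness and continuity, $\operatorname{dist}(y,\arg\max\Phi)\to0$. Since $\pi^*=(1-t)y$ and $n^*\to0$, the same holds for $\pi^*$ and $x^*$. ∎
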